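# The Deterministic Broadcast Channel with a Common Message: Limits of the Bipartite Graph Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—The private-message capacity region of a two-receiver deterministic broadcast channel is an explicit function of the degree sequences of its bipartite graph. Qiu, Chen, and Poor, who proved this, asked for an explicit description of the region with a common message. We prove lower bounds on any such description. They concern the largest rate at which all three messages can be sent together, which is at most $\frac12\ln N$ when each receiver has $N$ outputs. For every $k\ge2$, we construct two channels with equal homomorphism counts from all graphs of treewidth at most $k$, and hence with equal degree sequences, singular values, and small subgraph counts. One attains $\frac12\ln N$, while the other falls short by at least $k^{-c}\ln N$, where $c$ is an absolute constant. We also show that deciding whether $\frac12\ln N$ is attained is NP-hard. Under the almost-exponential time hypothesis, no polynomial-time algorithm approximates the rate within $(\ln N)^{1-\epsilon}$, for any fixed $\epsilon>0$. For the task of recognizing channels that attain $\frac12\ln N$, a convex program matches the counting and running-time bounds up to constants in the exponents.

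**Index Terms**—Deterministic broadcast channel, common message, bipartite graph, capacity region, graph homomorphism, hardness of approximation.

## I. Introduction

In a broadcast channel [1] with two receivers, one sender transmits a common message at rate $R_0$ and private messages at rates $R_1$ and $R_2$. In a deterministic broadcast channel (det-BC), the input fixes both outputs. Since this removes all noise, the det-BC is a natural place to test how explicit a capacity formula can be.

Marton [2] and Pinsker [3] determined the private-message capacity region of the det-BC. Han [4] added the common message, at the price of a nonconvex optimization over an auxiliary random variable. Recently, Qiu, Chen, and Poor [5] viewed the channel as a bipartite graph and wrote the private-message region in closed form, using only the two degree sequences. For three messages they gave inner and outer bounds, observed on an example that degrees no longer suffice, and asked for an explicit characterization. One might hope to obtain it from richer graph statistics, such as the spectrum or subgraph counts, or from a tractable optimization problem.

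On the computational side, Fawzi and Fermé [6] gave a constant-factor approximation algorithm for one-shot private-message coding over det-BCs. Leditzky *et al.* [7] proved that computing the capacity region of a multiple access channel is NP-hard. Bruno and Vaccaro did the same for Wyner's common information [8], by a reduction from maximum edge biclique, and for the information bottleneck [9]. The errors excluded in [7]–[9] are inverse polynomial in the alphabet size, which leaves room for efficient formulas accurate to a small fraction of a bit. We know of no earlier hardness result for the capacity region of a det-BC.

Our proofs draw on several ideas from complexity theory. Graphs whose vertices are partial assignments come from birthday repetition [10], and ours is closest to Manurangsi's construction for densest $k$-subgraph [11]. The indistinguishable channels use the parity twist of Cai, Fürer, and Immerman [12]. Conditioning to remove correlation follows [13], [14], and our algorithm is an entropic counterpart of that of Feige and Seltser [15]. Broadcast capacity adds two requirements. The large bicliques must cover all outputs uniformly, and the converse must hold for every auxiliary random variable.

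Let each receiver have $N$ outputs, and let $C_{\rm sym}\le\frac12\ln N$ be the largest $R$ for which $(R,R,R)$ is achievable. This paper contributes the following.

- **Failure of counting formulas:** For every $k\ge2$, homomorphism counts from graphs of treewidth at most $k$ leave an uncertainty of at least $k^{-c}\ln N$ in $C_{\rm sym}$, for an absolute constant $c$ (Theorem 1(a)). This needs no complexity assumption.
- **Computational hardness:** Deciding whether $C_{\rm sym}=\frac12\ln N$ is NP-hard. Under the almost-exponential time hypothesis, $C_{\rm sym}$ cannot be approximated within $(\ln N)^{1-\epsilon}$ in polynomial time (Theorem 2(a), (b)).
- **Matching bounds:** For recognizing channels with $C_{\rm sym}=\frac12\ln N$, the counting and running-time bounds are optimal up to constants in the exponents (Theorems 1(b) and 2(c)).

Section II states the results. Section III constructs a channel from a Boolean formula, and Section IV bounds its capacity. Section V deduces the lower bounds, Section VI proves the matching bounds, and Section VII concludes.

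## II. Preliminaries and Main Results

### A. Bipartite Graph Model with a Common Message

As in [5], we identify a det-BC $\mathcal B$ with a simple bipartite graph $G(\mathcal B)$ on the output alphabets $\mathcal Y$ and $\mathcal Z$. Its edges are the inputs, so $X=(Y,Z)$. Let $\mathcal R(\mathcal B)$ be the closure of the set of triples $(R_0,R_1,R_2)$ achievable with vanishing average error probability. Rates are in nats, and all channels have $|\mathcal Y|=|\mathcal Z|=N\ge2$.

**Definition 1 (Symmetric Capacity).** Let
$$C_{\rm sym}(\mathcal B)=\max\{R:(R,R,R)\in\mathcal R(\mathcal B)\}.$$
Each receiver decodes two messages, so $C_{\rm sym}(\mathcal B)\le\frac12\ln N$. The channel is *saturated* if equality holds.

**Definition 2 ($k$-Equivalence).** Two det-BCs are *$k$-equivalent* if every bipartite graph of treewidth at most $k$ has equally many side-preserving homomorphisms into their two graphs.

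Counting stars shows that $1$-equivalent channels have the same degree sequences. Counting even cycles shows that $2$-equivalent channels have biadjacency matrices with the same singular values. In general, $k$-equivalent channels contain equally many copies of each subgraph on at most $k+1$ vertices. This hierarchy corresponds to the Weisfeiler–Leman tests [16].

**Definition 3 (Gap Problem).** An instance of $\mathrm{GAP}(\Delta)$ is the graph of a det-BC. The task is to decide whether the channel is saturated or has $C_{\rm sym}\le\frac12\ln N-\Delta$, given that one of the two holds.

The *almost-exponential time hypothesis* (Almost-ETH) [11, Hypothesis 3] states that, for every $\delta>0$, no deterministic algorithm solves 3-SAT on $n$ variables in time $O(2^{n^{1-\delta}})$. The original exponential time hypothesis was refuted in 2026 (see [11, Sec. 2.1]), and we do not use it.

### B. Limits on Explicit Capacity Formulas

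**Theorem 1 (Counting Invariants).** *There is an absolute constant $c$ such that the following hold for every $k\ge2$.*

*(a) There are $k$-equivalent det-BCs $\mathcal B_0$ and $\mathcal B_1$ such that $\mathcal B_0$ is saturated and*
$$C_{\rm sym}(\mathcal B_1)\le\left(\tfrac12-k^{-c}\right)\ln N.$$
*Such pairs exist with $N\le k^c$, and also with $N$ arbitrarily large.*

*(b) Every det-BC that is $k$-equivalent to a saturated one has $C_{\rm sym}\ge\left(\frac12-\frac1k\right)\ln N$.*

**Theorem 2 (Computational Complexity).** *Fix $\epsilon\in(0,1]$.*

*(a) $\mathrm{GAP}(N^{-\epsilon})$ is NP-hard.*

*(b) Under Almost-ETH, no deterministic algorithm solves $\mathrm{GAP}((\ln N)^{1-\epsilon})$ in time $N^{O((\ln N)^{\epsilon/400})}$.*

*(c) For $0<\Delta\le\ln N$, $\mathrm{GAP}(\Delta)$ can be solved deterministically in time $N^{O(\ln N/\Delta)}$.*

The lower bounds are proved in Section V, and Theorems 1(b) and 2(c) in Section VI.

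*Remark 1 (Tightness).* For $\Delta=(\ln N)^{1-\epsilon}$, part (c) gives time $N^{O((\ln N)^\epsilon)}$, which matches part (b) up to the constant $400$. Part (c) also shows that $\mathrm{GAP}(1)$ is not NP-hard unless all of NP has quasi-polynomial-time algorithms. This explains the stronger assumption in part (b).

### C. Simple Consequences

**Corollary 1 (Inner and Outer Bounds).** *Suppose that every det-BC is assigned an inner and an outer bound on $\mathcal R(\mathcal B)$. Let $R^-\le R^+$ be the largest symmetric rates in the two bounds.*

*(a) If both bounds depend only on the $k$-equivalence class, where $k\ge2$, then $R^+-R^-\ge k^{-c}\ln N$ for channels with arbitrarily large $N$.*

*(b) Assume Almost-ETH, and let $0<\epsilon<1$. If $R^-$ can be computed within one nat in deterministic polynomial time, then $R^+-R^->(\ln N)^{1-\epsilon}$ for channels with arbitrarily large $N$.*

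*Proof:* In (a), the two channels of Theorem 1(a) receive the same bounds. If (b) failed, computing $R^-$ would solve $\mathrm{GAP}((\ln N)^{1-\epsilon/2})$ for all large $N$. ∎

## III. Graph-Theoretic Framework

This section reduces upper bounds on $C_{\rm sym}$ to an optimization over a single distribution on edges. It then defines the channels used in both lower bounds.

### A. Single-Letter Bounds

The next lemma is a form of Han's theorem [4].

**Lemma 1.** *(a) For any finite-valued pair $(U,X)$, put $\iota=I(Y;Z|U)$. Then $\mathcal R(\mathcal B)$ contains every nonnegative triple satisfying*
$$\begin{aligned}
R_0+R_1&<H(Y),\qquad R_0+R_2<H(Z),\\
R_0+R_1+R_2&<\min\{H(Y)+H(Z|U),\ H(Z)+H(Y|U)\}-\iota,\\
2R_0+R_1+R_2&<H(Y)+H(Z)-\iota.
\end{aligned}$$

*(b) There is a finite-valued pair $(U,X)$ such that*
$$C_{\rm sym}(\mathcal B)\le\min\left\{I(U;Y),\ I(U;Z),\ \tfrac12H(X|U),\ \tfrac12H(Y),\ \tfrac12H(Z)\right\}.$$

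*Proof:* Part (a) is Marton's inner bound with a common message [17], [18, Ch. 8], with auxiliary variables $(U,Y,Z)$.

For (b), take a code of length $L$ in which all three rates equal $R$. Let $M_0$ be the common message, and put $U_i=(M_0,X^{i-1})$. By Fano's inequality, up to terms $o(L)$,
$$\begin{aligned}
LR&\le I(M_0;Y^L)\le\sum_iI(U_i;Y_i),\\
2LR&\le H(X^L|M_0)=\sum_iH(X_i|U_i),\\
2LR&\le H(Y^L)\le\sum_iH(Y_i).
\end{aligned}$$
The same inequalities hold with $Z$ in place of $Y$. Choose $i$ uniformly and append it to $U_i$. The support lemma [18, App. C] reduces the alphabet of $U$ to size $|\mathcal X|+2$, so compactness lets us pass to the limit. ∎

*Remark 2 (Two Messages Are Easy).* The slice $R_0=0$ is given in closed form in [5]. The slice $R_2=0$ is the union over input distributions of the regions $R_0\le H(Z)$, $R_0+R_1\le H(Y)$, by the cut-set bound and Lemma 1(a) with $U=Z$. This is a convex program. The difficulty therefore requires all three messages.

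### B. Penalized Entropy of a Bipartite Graph

**Definition 4 (Penalized Entropy).** For a bipartite graph $G$ and $\lambda\ge1$, let
$$\phi_\lambda(G)=\max_P\,\{H(Y,Z)-\lambda I(Y;Z)\},$$
where $P$ ranges over distributions of $(Y,Z)$ on the edges of $G$.

**Lemma 2.** *If $G(\mathcal B)$ is a disjoint union of copies of $G$, then*
$$(4\lambda+2)\,C_{\rm sym}(\mathcal B)\le2\lambda\ln N+\phi_\lambda(G).$$

*Proof:* Take $(U,X)$ from Lemma 1(b). Then
$$\begin{aligned}
(4\lambda+2)\,C_{\rm sym}&\le\lambda I(U;Y)+\lambda I(U;Z)+(1+\lambda)H(X|U)\\
&=\lambda H(Y)+\lambda H(Z)+H(X|U)-\lambda I(Y;Z|U).
\end{aligned}$$
The first two terms add up to at most $2\lambda\ln N$. Let $W$ be the index of the copy containing $X$. Either output determines $W$, so the last two terms equal
$$(1-\lambda)H(W|U)+H(X|U,W)-\lambda I(Y;Z|U,W).$$
This is at most $\phi_\lambda(G)$. ∎

**Lemma 3 (Maximizers Are Weakly Correlated).** *Let $P$ attain $\phi_\lambda(G)$. If $Y'$ is a function of $Y$ and $Z'$ is a function of $Z$, then under $P$,*
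$$\lambda I(Y';Z')\le H(Y',Z').$$

*Proof:* Conditioning on $(Y',Z')$ lowers $H(Y,Z)$ by $H(Y',Z')$. It lowers $I(Y;Z)$ by at least $I(Y';Z')$, because
$$I(Y;Z)=I(Y';Z)+I(Y;Z'|Y')+I(Y;Z|Y',Z').$$
Every conditional distribution is feasible in Definition 4, so conditioning cannot increase the objective. ∎

### C. The Channel of a Formula

Let $F$ be a formula in conjunctive normal form on $n=bm$ variables, where $m\ge3$. Each clause has between one and three literals, on distinct variables, and each variable occurs in at most $d$ clauses. For a variable $v$ of a clause $C$, let $\chi_C(v)\in\{0,1\}$ be the value of $v$ that satisfies its literal.

Partition the variables into blocks $V_1,\dots,V_b$ of size $m$. Write $\mathbb F_2^2=\{0,e_0,e_1,e_2\}$, and put
$$\ell=8\binom m3,\qquad q=8\ell.$$
A *letter* of block $j$ is a map from a three-element subset of $V_j$ to $\mathbb F_2^2$. The set $\Sigma_j$ of these letters has size $q$. Two letters *clash* if they take the same value at some variable.

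A *word* is an element of $\Sigma_1\times\dots\times\Sigma_b$, viewed as a partial map on the variables. A pair of words $(y,z)$ *triggers* a clause $C$ if both are defined on all variables of $C$ and
$$y(v)+z(v)=e_{\chi_C(v)}\quad\text{for every }v\in C.$$

**Definition 5 (Formula Channel).** The bipartite graph $G_F$ has the set of words on each side. Words $y$ and $z$ are adjacent if their letters do not clash and $(y,z)$ triggers no clause. The graph of the channel $\mathcal B_F$ is the disjoint union of $\binom m3^b$ copies of $G_F$.

Adding $e_2$ to every value of a word gives a neighbor, so no vertex is isolated. Each receiver has
$$N=\binom m3^bq^b=\ell^{2b}$$
outputs, and the graph can be built in time polynomial in $N$ and the length of $F$.

*Remark 3 (Why Four Values).* At one variable, a balanced way to avoid clashes is to give one receiver a pair $S\subset\mathbb F_2^2$ and the other its complement. The difference of the two elements of $S$ stores a truth value. Exchanging $S$ with its complement preserves this difference. This free choice makes the outputs uniform and carries part of the common message. The copies in Definition 5 carry the rest.

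**Lemma 4 (Bicliques in One Block).** *Let $A,A'\subseteq\Sigma_j$ be nonempty, and suppose that no letter of $A$ clashes with a letter of $A'$. Then $|A||A'|\le\ell^2$. If equality holds, there are two-element sets $S_v\subset\mathbb F_2^2$, $v\in V_j$, such that*
$$\begin{aligned}
A&=\{\sigma:\sigma(v)\in S_v\text{ throughout its domain}\},\\
A'&=\{\sigma:\sigma(v)\notin S_v\text{ throughout its domain}\}.
\end{aligned}\tag{1}$$

*Proof:* Let $S_v$ and $S'_v$ be the sets of values taken at $v$ by letters of $A$ and $A'$, respectively. They are disjoint, so their average sizes $a$ and $a'$ over $v\in V_j$ satisfy $a+a'\le4$. Maclaurin's inequality gives
$$|A|\le\sum_{T\subseteq V_j,\,|T|=3}\ \prod_{v\in T}|S_v|\le\binom m3a^3,$$
and the last step is an equality only if all $|S_v|$ are equal. The same holds for $A'$. Hence
$$|A||A'|\le\binom m3^2(aa')^3\le\ell^2.$$
Equality forces $|S_v|=|S'_v|=2$ for all $v$. It also forces $A$ and $A'$ to contain every letter with the permitted values. ∎

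## IV. Derivation of the Capacity Gap

This section proves the following theorem, from which both lower bounds follow.

**Theorem 3.** *If $F$ is satisfiable, then $\mathcal B_F$ is saturated. If every assignment violates at least $\gamma n$ clauses of $F$, where $0<\gamma\le1$, then*
$$C_{\rm sym}(\mathcal B_F)\le\tfrac12\ln N-b\,(\gamma/d)^3q^{-123}.$$

### A. Satisfiable Formulas

**Lemma 5 (Achievability).** *If $F$ is satisfiable, then $C_{\rm sym}(\mathcal B_F)=\frac12\ln N$.*

*Proof:* Fix a satisfying assignment $x$. Independently for each variable $v$, let $S_v$ be a uniformly random coset of $\{0,e_{x_v}\}$. Let $U$ consist of these cosets and an independent, uniformly chosen copy of $G_F$.

Given $U$, choose $Y$ and $Z$ independently in that copy. Take $Y$ uniform over the words with $y(v)\in S_v$ throughout their domain, and $Z$ uniform over the words with $z(v)\notin S_v$ throughout their domain. Wherever both are defined,
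$$Y(v)+Z(v)\notin\{0,e_{x_v}\}.$$
So no letters clash. Each clause $C$ has a variable with $x_v=\chi_C(v)$, so no clause is triggered. Thus $(Y,Z)$ is an edge.

Given $U$, each output has $\ell^b=\sqrt N$ possible values. Each vertex is among these values with probability $8^{-b}\binom m3^{-b}=N^{-1/2}$, so both outputs are uniform. Therefore
$$H(Y)=H(Z)=\ln N,\qquad H(Y|U)=H(Z|U)=\tfrac12\ln N,\qquad I(Y;Z|U)=0.$$
Lemma 1(a) completes the proof. ∎

### B. Unsatisfiable Formulas

We need two elementary estimates.

**Lemma 6.** *(a) If an event has probability $0$ under $P$ and probability $p$ under $P'$, then $D_{\rm KL}(P\|P')\ge p$.*

*(b) Let $P$ be a distribution on $q$ points. If every point outside a nonempty set $A$ has probability at most $\eta\le1$, then $H(P)\le\ln|A|+2q\sqrt\eta$.*

*Proof:* For (a), data processing gives $D_{\rm KL}(P\|P')\ge-\ln(1-p)\ge p$.

For (b), put $a=P(A)$. The points of $A$ contribute at most
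$$a\ln|A|-a\ln a\le\ln|A|+1-a\le\ln|A|+q\eta.$$
The other points contribute at most $q\sqrt\eta$, since $-p\ln p\le\sqrt p$. ∎

**Lemma 7 (Converse).** *Suppose that every assignment violates at least $\gamma n$ clauses of $F$, where $0<\gamma\le1$. Put $g=\gamma/d$ and $\lambda=g^{-2}q^{85}$. Then*
$$\phi_\lambda(G_F)\le\ln N-2bg\,q^{-37}.$$

*Proof:* Let $P$ attain $\phi_\lambda(G_F)$. Write $Y_j$ and $Z_j$ for the letters in block $j$, and put $X_j=(Y_j,Z_j)$. Since $\phi_\lambda(G_F)\le H(X)$, it suffices to bound $H(X)$. We use $g\le1$ and $q\ge64$ throughout.

**Step 1 (Likely letters form a biclique).** By Lemma 3, every block satisfies
$$I(Y_j;Z_j)\le\frac{2\ln q}{\lambda}\le g^2q^{-84}.\tag{2}$$
Let $A_j$ and $A'_j$ be the sets of letters having probability at least $q^{-6}$ under $Y_j$ and $Z_j$, respectively. Both are nonempty. For $\sigma\in A_j$ and $\sigma'\in A'_j$, Pinsker's inequality and (2) give
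$$\Pr\{X_j=(\sigma,\sigma')\}\ge q^{-12}-q^{-42}\ge\tfrac12q^{-12}.\tag{3}$$
In particular, $\sigma$ and $\sigma'$ do not clash, so Lemma 4 applies. Call block $j$ *good* if $|A_j||A'_j|=\ell^2$, and *bad* otherwise.

**Step 2 (Entropy of one block).** For a bad block, apply Lemma 6(b) to $Y_j$ and $Z_j$ with $\eta=q^{-6}$. Since $\ell^{-2}=64q^{-2}$,
$$H(X_j)\le\ln(\ell^2-1)+4q^{-2}\le2\ln\ell-60q^{-2}.\tag{4}$$

For a good block, $A_j$ and $A'_j$ have the form (1). Every letter $\sigma\notin A_j$ then clashes with some $\sigma'\in A'_j$, and this pair has probability zero. Lemma 6(a) and (2) give
$$q^{-6}\Pr\{Y_j=\sigma\}\le I(Y_j;Z_j)\le g^2q^{-84}.$$
The same argument applies to $Z_j$. Lemma 6(b) with $\eta=g^2q^{-78}$ now yields
$$H(X_j)\le2\ln\ell+4g\,q^{-38}.\tag{5}$$

**Step 3 (A violated clause costs entropy).** Define an assignment $x$ as follows. For $v$ in a good block, put $x_v=0$ if the two elements of $S_v$ differ by $e_0$, and $x_v=1$ otherwise. Assign the other variables arbitrarily.

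Let $C$ be a clause violated by $x$, all of whose variables lie in good blocks. Let $J(C)$ be the set of blocks that it meets, so $|J(C)|\le3$. For every $v\in C$, the elements of $S_v$ do not differ by $e_{\chi_C(v)}$. Hence adding $e_{\chi_C(v)}$ maps $S_v$ onto its complement.

By (1), for each $j\in J(C)$ we can therefore choose $\sigma_j\in A_j$ and $\sigma'_j\in A'_j$, both defined on $C\cap V_j$, with
$$\sigma_j(v)+\sigma'_j(v)=e_{\chi_C(v)}\quad\text{for all }v\in C\cap V_j.$$
Any pair of words containing these letters triggers $C$. So the event that $X_j=(\sigma_j,\sigma'_j)$ for all $j\in J(C)$ has probability zero. Under the product of the distributions of the $X_j$, it has probability at least $q^{-36}/8$, by (3). Lemma 6(a) gives
$$H\big((X_j)_{j\in J(C)}\big)\le\sum_{j\in J(C)}H(X_j)-\tfrac18q^{-36}.\tag{6}$$

**Step 4 (Adding the losses).** Among the clauses of Step 3, take a maximal family $\mathcal M$ whose sets $J(C)$ are pairwise disjoint. Let $b_0$ be the number of bad blocks. Every clause violated by $x$ meets a bad block or shares a block with a member of $\mathcal M$. Each block meets at most $dm$ clauses. Consequently,
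$$\gamma bm\le dm\,(b_0+3|\mathcal M|),$$
and so $b_0+|\mathcal M|\ge gb/3$. Subadditivity of entropy and (4)–(6) give
$$\begin{aligned}
H(X)&\le2b\ln\ell+4bg\,q^{-38}-\tfrac18(b_0+|\mathcal M|)\,q^{-36}\\
&\le\ln N-bg\,q^{-37}\left(\frac q{24}-\frac4q\right)\\
&\le\ln N-2bg\,q^{-37}.\qquad∎
\end{aligned}$$

*Proof of Theorem 3:* The first claim is Lemma 5. For the second, Lemmas 2 and 7 give
$$\tfrac12\ln N-C_{\rm sym}(\mathcal B_F)\ge\frac{2bg\,q^{-37}}{4\lambda+2}\ge\tfrac13bg^3q^{-122}\ge bg^3q^{-123}.\qquad∎$$

## V. Counting Invariants and Computational Hardness

We apply Theorem 3 first to parity formulas, and then to formulas produced by the PCP theorem.

### A. Equivalent Channels with Different Capacities

Fix $k\ge2$. Take a connected simple cubic graph $\Gamma$ with $O(k)$ vertices in which deleting any $3(k+1)$ edges leaves a component containing more than half of the vertices. Cubic expanders [19] have this property. Indeed, if a graph on $\nu$ vertices has edge expansion $h$, then at least $h\nu/2$ edges must be deleted to leave only components of size at most $\nu/2$.

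The variables are the edges of $\Gamma$. Let $\delta(w)$ be the set of three edges at a vertex $w$. For $\kappa\in\mathbb F_2^{V(\Gamma)}$, consider the equations
$$\sum_{v\in\delta(w)}x_v=\kappa_w,\qquad w\in V(\Gamma).\tag{7}$$
The equation at $w$ is equivalent to the four clauses $C$ on $\delta(w)$ with $\sum_v\chi_C(v)=\kappa_w$ in $\mathbb F_2$.

Let $F_0$ be the resulting formula for $\kappa=0$, and let $F_1$ be the formula for $\kappa$ equal to the indicator of one vertex $w_0$. The zero assignment satisfies $F_0$. Summing the equations shows that $F_1$ is unsatisfiable. We use one block, so $b=1$, $m=|E(\Gamma)|$, and $d=8$.

**Lemma 8.** *The channels $\mathcal B_{F_0}$ and $\mathcal B_{F_1}$ are $k$-equivalent.*

*Proof:* Both channels use the same number of copies, so it suffices to compare $G_{F_0}$ and $G_{F_1}$. Let $Q$ be a bipartite graph with a rooted tree decomposition of width at most $k$. For every vertex $u$ of $Q$, fix the three-element domain $T_u$ of its image. We give a bijection between the homomorphisms with these domains.

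**Step 1 (Compatible local solutions).** For a bag $t$, put $E_t=\bigcup_{u\in t}T_u$, so that $|E_t|\le3(k+1)$. Let $K_t$ be the component of $\Gamma-E_t$ containing more than half of the vertices. We construct an assignment $\xi^t$ that violates the equations of $F_1$ only at one vertex $w_t\in K_t$.

At the root, choose any $w_t\in K_t$, and let $\xi^t$ be the indicator of a path from $w_0$ to $w_t$. For a child $t'$ of $t$, choose $w_{t'}\in K_t\cap K_{t'}$. Obtain $\xi^{t'}$ by flipping $\xi^t$ along a path from $w_t$ to $w_{t'}$ in $\Gamma-E_t$. Then $\xi^{t'}$ and $\xi^t$ agree on $E_t$.

The bags containing $u$ form a subtree, so the restriction $\xi_u$ of $\xi^t$ to $T_u$ is the same for all of them. These restrictions have two properties.

1. If $u$ and $u'$ are adjacent, then $\xi_u$ and $\xi_{u'}$ agree on $T_u\cap T_{u'}$, because some bag contains both vertices.
2. If $T_u=\delta(w)$, then $\xi_u$ satisfies the equation of $F_1$ at $w$. Indeed, for a bag $t$ containing $u$, the vertex $w$ is isolated in $\Gamma-E_t$, so $w\ne w_t$.

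**Step 2 (The bijection).** Let $\pi$ be the linear automorphism of $\mathbb F_2^2$ that exchanges $e_0$ and $e_1$. Modify the letter assigned to $u$ by applying $\pi^{\xi_u(v)}$ to its value at each $v\in T_u$. This operation is its own inverse.

Consider adjacent vertices $u$ and $u'$. By property 1, their letters clash after the modification exactly when they clashed before. They can trigger a clause only if $T_u=T_{u'}=\delta(w)$ for some $w$. In that case, a sum $e_{\chi(v)}$ at $v$ becomes $e_{\chi(v)+\xi_u(v)}$, while the sums $0$ and $e_2$ are unchanged. By property 2, the map $\chi\mapsto\chi+\xi_u$ sends the clauses of $F_0$ at $w$ onto those of $F_1$. The modification is therefore the required bijection. ∎

*Proof of Theorem 1(a):* Apply Theorem 3 to $F_0$, and to $F_1$ with $\gamma=1/m$. The first channel is saturated, and the second falls short by at least $(8m)^{-3}q^{-123}$. Since $m=O(k)$, both $N$ and the reciprocal of this gap are bounded by fixed powers of $k$. Together with Lemma 8, this gives the pair with $N\le k^c$.

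For larger alphabets, replace both channels by their $r$-fold products. This raises every homomorphism count to the power $r$, and multiplies both $C_{\rm sym}$ and $\ln N$ by $r$. ∎

### B. Hardness of Approximation

We use Dinur's PCP theorem [20] in the form stated in [11, Thm. 6]. There are constants $d$ and $\gamma_0>0$, and a polynomial-time map with the following properties. It takes a 3-SAT formula with $\mu$ clauses to a 3-SAT formula $F$ with $O(\mu\operatorname{polylog}\mu)$ clauses, in which each variable occurs in at most $d$ clauses. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least a fraction $\gamma_0$ of the clauses of $F$.

Discard unused variables, and take disjoint copies of $F$ if necessary, so that its number of variables satisfies $\mu\le n\le\mu^{1+o(1)}$. We may then add up to $n$ unused variables to make the blocks equal in size. In the unsatisfiable case, Theorem 3 applies with the constant $\gamma=\gamma_0/6$. Since $q=\Theta(m^3)$, the gap is $\Omega(b\,m^{-369})$.

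*Proof of Theorem 2(a):* Take a constant $b>62/\epsilon$. Then $N=\Theta(n^{6b})$, so the reduction runs in polynomial time. The gap is $\Omega(n^{-369})$, which exceeds $N^{-\epsilon}$ for large $n$. ∎

*Proof of Theorem 2(b):* Put $\delta=\epsilon/400$ and take $m=\lceil n^\delta\rceil$. Then
$$\ln N=n^{1-\delta+o(1)},$$
and the gap is at least $n^{1-370\delta-o(1)}$. Since $369\delta<\epsilon(1-\delta)$, the gap exceeds $(\ln N)^{1-\epsilon}$ for large $n$.

An algorithm with the stated running time would therefore decide the original formula in time
$$\exp\big(O((\ln N)^{1+\delta})\big)=\exp\big(\mu^{1-\delta^2+o(1)}\big),$$
including the construction of the channel. Almost-ETH implies the same lower bound in terms of clauses as in terms of variables [11, Lemma 4], so this is a contradiction. ∎

## VI. Matching Bounds from a Convex Program

Both matching bounds come from one concave maximization over copies of $K_{s,s}$.

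**Definition 6.** For an integer $s\ge1$, let
$$\beta_s(\mathcal B)=\max_P\ \min_{i,j}\ \min\left\{\tfrac1sH(Y^s|Z^s),\ \tfrac1sH(Z^s|Y^s),\ \tfrac12H(Y_i),\ \tfrac12H(Z_j)\right\}.$$
Here $P$ ranges over distributions of $(Y^s,Z^s)\in\mathcal Y^s\times\mathcal Z^s$ under which every pair $(Y_i,Z_j)$ is an edge.

**Lemma 9.** *(a) If $\mathcal B$ is saturated, then $\beta_s(\mathcal B)=\frac12\ln N$.*

*(b) Every det-BC satisfies $C_{\rm sym}(\mathcal B)\ge\beta_s(\mathcal B)-\frac{\ln N}{3s}$.*

*Proof:* For (a), take $(U,X)$ from Lemma 1(b). Saturation implies
$$H(Y)=H(Z)=\ln N,\qquad H(Y|U),\,H(Z|U)\le\tfrac12\ln N,\qquad H(Y,Z|U)\ge\ln N.$$
Hence $Y$ and $Z$ are independent given $U$, and each has conditional entropy $\frac12\ln N$. Given $U$, draw $s$ independent copies of each. Every resulting pair is an edge, and
$$H(Y^s|Z^s)\ge H(Y^s|Z^s,U)=\tfrac s2\ln N.$$
The same holds with the receivers exchanged. Thus $\beta_s\ge\frac12\ln N$, and the reverse inequality is immediate.

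For (b), let $P$ attain $\beta_s$. Choose $i$ and $j$ independently and uniformly from $\{1,\dots,s\}$, and put
$$U=(i,j,Y^{i-1},Z^{j-1}),\qquad X=(Y_i,Z_j).$$
Concavity of entropy gives $H(Y),H(Z)\ge2\beta_s$. The chain rule gives
$$H(Y|U)\ge\tfrac1sH(Y^s|Z^s)\ge\beta_s,$$
and likewise $H(Z|U)\ge\beta_s$. Applying the chain rule on both sides,
$$I(Y;Z|U)=\frac1{s^2}\sum_{i,j}I(Y_i;Z_j|Y^{i-1},Z^{j-1})=\frac{I(Y^s;Z^s)}{s^2}\le\frac{\ln N}s.$$
The inequalities of Lemma 1(a) thus hold at every symmetric rate below $\beta_s-\ln N/(3s)$. ∎

*Proof of Theorem 2(c):* Take $s=\lceil\ln N/\Delta\rceil$. By Lemma 9, $\beta_s=\frac12\ln N$ in the saturated case, and $\beta_s\le\frac12\ln N-\frac23\Delta$ in the other case. The objective in Definition 6 is concave on a simplex with at most $N^{2s}$ coordinates. The ellipsoid method [21] computes its maximum within $\Delta/4$ in time $N^{O(s)}$. ∎

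The next lemma uses the algebra of rooted homomorphism counts, as in [16].

**Lemma 10.** *If $\mathcal B_0$ and $\mathcal B_1$ are $(2s-1)$-equivalent, then $\beta_s(\mathcal B_0)=\beta_s(\mathcal B_1)$.*

*Proof:* Let $\Omega_0$ and $\Omega_1$ be the sets $\mathcal Y^s\times\mathcal Z^s$ for the two channels. Consider bipartite graphs $Q$ with $s$ marked vertices on each side, having a tree decomposition of width at most $2s-1$ in which the marked vertices form a bag. For a tuple $\omega$ in $\Omega_0\sqcup\Omega_1$, let $h_Q(\omega)$ count the homomorphisms into the corresponding channel graph that send the marks to $\omega$.

The linear span $\mathcal A$ of these functions has the following properties.

1. It contains the constants and the indicator that $(y_i,z_j)$ is an edge, for each $i$ and $j$.
2. It is closed under products, by gluing graphs along their marks.
3. It is closed under summing out one coordinate, by unmarking that vertex and adding a new isolated marked vertex.
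4. Each of its functions has the same sum over $\Omega_0$ as over $\Omega_1$, by equivalence.

By properties 1 and 2, $\mathcal A$ consists of all functions that are constant on the classes of some partition of $\Omega_0\sqcup\Omega_1$. By property 4, each class $\tau$ has the same number $n_\tau$ of elements in $\Omega_0$ as in $\Omega_1$.

Let $P$ attain $\beta_s(\mathcal B_0)$. Define $p\in\mathcal A$ to equal $P(\tau)/n_\tau$ on each class $\tau$. Then $p$ restricts to a probability distribution on each of $\Omega_0$ and $\Omega_1$. Let $P'$ be its restriction to $\Omega_1$. It is feasible by property 1, and it gives each class the same mass as $P$.

By property 3, the marginals of $p$ are constant on classes. Hence so is the conditional probability $p(y^s|z^s)$, wherever $p>0$. Gibbs' inequality now gives
$$H_P(Y^s|Z^s)\le-\mathbb E_P\ln p(Y^s|Z^s)=-\mathbb E_{P'}\ln p(Y^s|Z^s)=H_{P'}(Y^s|Z^s).$$
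The same argument applies to every other entropy in Definition 6. Thus $\beta_s(\mathcal B_1)\ge\beta_s(\mathcal B_0)$, and symmetry gives equality. ∎

*Proof of Theorem 1(b):* Take $s=\lceil k/2\rceil$, so that $2s-1\le k$. By Lemmas 9(a) and 10, the channel has $\beta_s=\frac12\ln N$. Lemma 9(b) bounds its shortfall by $\ln N/(3s)\le\ln N/k$. ∎

## VII. Conclusion

The degree-sequence formula of [5] has no extension to three messages in terms of homomorphism counts of any fixed treewidth. Such counts leave an error proportional to $\ln N$ even in the symmetric capacity. Unless P = NP, no polynomial-time algorithm decides whether that capacity reaches $\frac12\ln N$. Under Almost-ETH, no polynomial-time algorithm approximates it within $(\ln N)^{1-\epsilon}$.

These are worst-case statements over growing alphabets. They do not preclude a closed form for a particular channel, such as the Blackwell channel. The matching bounds concern only the recognition of saturated channels, and we have made no claim about approximating the full region from above. We also have not optimized the constants. It would be interesting to know whether the gap $k^{-c}\ln N$ in Theorem 1(a) can be raised to the order $\ln N/k$ permitted by Theorem 1(b).
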